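\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal R}
\newcommand{\LL}{\mathcal L}


\begin{document}
\title{A Short Proof of the Mixed $H_-/H_\infty$ Fault Detection Criterion for Affine It\^o Systems, with a Correction for Vector Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-} This paper gives a short proof of the criterion of Zhang, Deng, Zhang and Chen, in which two Hamilton-Jacobi inequalities (HJIs) certify a mixed $H_-/H_\infty$ fault detection filter for an affine nonlinear It\^o system. Firstly, the two HJIs are written as one inequality with a sign parameter, so that one use of Young's inequality and one of It\^o's formula suffice. Secondly, a smoothing argument admits Lyapunov functions that are not $C^2$ at the origin. For scalar faults, the criterion is obtained as originally stated. For vector faults, the norm of the fault feedthrough matrix must be replaced by its minimum gain. Finally, an example shows that the criterion is false without this change, and that no larger replacement is possible.

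\section{Introduction}

A fault detection filter (FDF) turns the measurements of a plant into a residual, which should react weakly to disturbances and strongly to faults. In the mixed $H_-/H_\infty$ formulation, the filtered system must be stable, its largest gain from the disturbance must be at most $\gamma$, and its smallest gain from the fault must be at least $\delta$.

Gain bounds are commonly derived from dissipation inequalities, an idea due to Willems \cite{willems}; exponential weights were incorporated in \cite{chellaboina}. For nonlinear It\^o systems, dissipativity and its use in $H_\infty$ theory were developed in \cite{berman,zhangchen,wu}. The reference \cite{liu} characterized the $H_-$ index of linear deterministic systems by a dual of the bounded real lemma; see also the minimum gain lemma of \cite{bridgeman}. Recently, upper and lower incremental gains of deterministic nonlinear systems were treated by a pair of parallel lemmas in \cite{chen26}. For affine nonlinear It\^o systems, Zhang, Deng, Zhang and Chen \cite[Theorem 1]{source} gave a criterion for the mixed problem in terms of two HJIs. Their proof, the only one we know of, has three separate parts. Stability is quoted from a Lyapunov theorem in \cite{mao}. Each of the two gain bounds then has its own chain of integral estimates, built on Dynkin's formula, a splitting of the residual and a completion of squares.

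The aim of this paper is to replace these three parts by one. The dissipativity method and the analogy between the two gains belong to the works just cited. Our contributions are the following.

$\bullet$ We prove the criterion by a single pointwise estimate, which covers both HJIs, and a single integration lemma, which covers all three requirements. No stability theorem or bounded real lemma is quoted. Fault-dependent noise needs no new computation.

$\bullet$ The conventions of \cite{source} let the Lyapunov function fail to be $C^2$ at the origin, where Dynkin's formula can break down. We justify this case, which the original proof does not examine.

$\bullet$ We determine the correct form of the statement. It holds as printed for scalar faults, and its stability and $H_\infty$ assertions hold as printed in all dimensions. For vector faults, its $H_-$ assertion is false if the expression $\|\hat s(\hat x)n(x)\|$ in the second HJI denotes a matrix norm. We prove it with this expression read as the minimum gain, which is the largest valid choice.

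Section 2 sets up the problem and proves the integration lemma. Section 3 proves the criterion, and Section 4 deals with a singularity at the origin. Section 5 contains the counterexample, and Section 6 concludes.

We use the following notation. $M'$: the transpose of $M$; $M>0$: $M$ is symmetric and positive definite; $\|\cdot\|$: the Euclidean norm, or the induced matrix norm; $\underline\sigma(M):=\min_{\|u\|=1}\|Mu\|$: the minimum gain of $M$; $V_\eta$, $V_{\eta\eta}$: the gradient and Hessian of $V$; $\LL^2_{\mathcal F}$: the progressively measurable processes $u$ with $E\int_0^\infty\|u\|^2dt<\infty$.

\section{Preliminaries}

The plant and the filter of \cite{source} are
\begin{equation}\label{plant}
\begin{cases}
dx=[f_1(x)+g_1(x)v+h(x)f]\,dt+[f_2(x)+g_2(x)v]\,dw,\\
y=l(x)+m(x)v+n(x)f,\qquad x(0)=x_0\in\R^{n_x},
\end{cases}
\end{equation}
and
\begin{equation}\label{filter}
\begin{cases}
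d\hat x=[\hat f(\hat x)+\hat h(\hat x)(y-l(\hat x))]\,dt,\qquad \hat x(0)=0,\\
r=\hat s(\hat x)(y-l(\hat x)).
\end{cases}
\end{equation}
Here $w$ is a scalar Wiener process and $r$ is the residual. The disturbance $v$ and the fault $f$ belong to $\LL^2_{\mathcal F}$ and take values in $\R^{n_v}$ and $\R^{n_f}$. The plant coefficients are continuous, and the filter functions are Borel measurable. The joint state $\eta=(x,\hat x)$ obeys
\begin{equation}\label{aug}
d\eta=\underbrace{(\tilde f_1+\tilde g_1v+\tilde hf)}_{\mu}\,dt
+\underbrace{(\tilde f_2+\tilde g_2v)}_{\xi}\,dw,\qquad r=r_0+D_1v+D_2f,
\end{equation}
where
\begin{gather*}
\tilde f_1=\begin{bmatrix}f_1(x)\\ \hat f(\hat x)+\hat h(\hat x)(l(x)-l(\hat x))\end{bmatrix},\quad
\tilde g_1=\begin{bmatrix}g_1(x)\\ \hat h(\hat x)m(x)\end{bmatrix},\\
\tilde h=\begin{bmatrix}h(x)\\ \hat h(\hat x)n(x)\end{bmatrix},\quad
\tilde f_2=\begin{bmatrix}f_2(x)\\0\end{bmatrix},\quad
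\tilde g_2=\begin{bmatrix}g_2(x)\\0\end{bmatrix},\\
r_0=\hat s(\hat x)(l(x)-l(\hat x)),\quad D_1=\hat s(\hat x)m(x),\quad D_2=\hat s(\hat x)n(x).
\end{gather*}
As in \cite{source}, the existence of a solution of (\ref{aug}) on $[0,\infty)$ is part of the setting. By the definition of a solution, $\int_0^T(\|\mu\|+\|\xi\|^2)\,dt<\infty$ almost surely for each $T$.

The generator $\LL V=V_\eta'\mu+\frac12\xi'V_{\eta\eta}\xi$ is a quadratic polynomial in the inputs:
\begin{equation}\label{gen}
\LL V=a+2b_1'v+v'G_1v+2b_2'f+f'G_2f,
\end{equation}
with
\begin{gather*}
a=V_\eta'\tilde f_1+\tfrac12\tilde f_2'V_{\eta\eta}\tilde f_2,\qquad
b_1=\tfrac12\tilde g_1'V_\eta+\tfrac12\tilde g_2'V_{\eta\eta}\tilde f_2,\\
G_1=\tfrac12\tilde g_2'V_{\eta\eta}\tilde g_2,\qquad
b_2=\tfrac12\tilde h'V_\eta,\qquad G_2=0.
\end{gather*}

\subsection{Definition and lemma}

\begin{definition}\label{def}{\rm\cite{source}}
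Let $\gamma,\delta>0$. The filter (\ref{filter}) is a mixed $H_-/H_\infty$ FDF if it has the following three properties.
\begin{itemize}
\item[(i)] There are $C_0\ge1$ and $\lambda>0$ such that $E\|\eta(t)\|^2\le C_0e^{-\lambda t}\|\eta(0)\|^2$ for all $t\ge0$ whenever $v\equiv0$ and $f\equiv0$.
\item[(ii)] $E\int_0^\infty\|r\|^2dt\le\gamma^2E\int_0^\infty\|v\|^2dt$ whenever $\eta(0)=0$ and $f\equiv0$.
\item[(iii)] $E\int_0^\infty\|r\|^2dt\ge\delta^2E\int_0^\infty\|f\|^2dt$ whenever $\eta(0)=0$ and $v\equiv0$.
\end{itemize}
\end{definition}

The next lemma is the usual localization argument of stochastic Lyapunov theory (cf.\ \cite{mao}). All terms in its conclusion are nonnegative, so no integrability has to be checked.

\begin{lemma}\label{lem}
Let $V\in C^2(\R^{2n_x})$ be nonnegative, let $\lambda\ge0$, and let $p,q$ be nonnegative progressively measurable processes. If
\begin{equation}\label{diff}
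\LL V+\lambda V+q\le p
\end{equation}
along a solution of (\ref{aug}), then for every bounded stopping time $\tau$,
\begin{equation}\label{int}
E\Big[e^{\lambda\tau}V(\eta(\tau))+\int_0^\tau e^{\lambda t}q\,dt\Big]
\le V(\eta(0))+E\int_0^\tau e^{\lambda t}p\,dt.
\end{equation}
\end{lemma}

\textbf{Proof}: By It\^o's formula and (\ref{diff}),
$$
e^{\lambda t}V(\eta(t))+\int_0^te^{\lambda s}q\,ds\le V(\eta(0))+\int_0^te^{\lambda s}p\,ds+Z(t),
$$
where $Z$ is a continuous local martingale with $Z(0)=0$. Take expectations at $t=\tau\wedge T_j$, where the stopping times $T_j\uparrow\infty$ localize $Z$, and apply Fatou's lemma. $\square$

\section{FDF Criterion for Affine Nonlinear Stochastic Systems}

Let $\nu_1(\eta),\nu_2(\eta)\ge0$ satisfy
\begin{equation}\label{nu}
\|D_1v\|\le\nu_1\|v\|,\qquad \|D_2f\|\ge\nu_2\|f\|\qquad\text{for all vectors }v,f.
\end{equation}
The natural choice is $\nu_1=\|D_1\|$ and $\nu_2=\underline\sigma(D_2)$.

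\begin{theorem}\label{main}
Let $\gamma,\delta,c_1,c_2,c_3,\varepsilon_1,\varepsilon_2>0$, and let $\nu_1,\nu_2$ satisfy (\ref{nu}). Suppose that $V\in C^2(\R^{2n_x})$ satisfies, for all $\eta$,
\begin{equation}\label{bounds}
c_1\|\eta\|^2\le V(\eta)\le c_2\|\eta\|^2
\end{equation}
and the two HJIs
\begin{equation}\label{hji1}
\begin{cases}
a+(1+\varepsilon_1)\|r_0\|^2+b_1'R_1^{-1}b_1+c_3\|\eta\|^2\le0,\\
R_1:=\gamma^2I-(1+\varepsilon_1^{-1})\nu_1^2I-G_1>0,
\end{cases}
\end{equation}
\begin{equation}\label{hji2}
\begin{cases}
a+(\varepsilon_2-1)\|r_0\|^2+2b_2'R_2^{-1}b_2\le0,\\
R_2:=(1-\varepsilon_2^{-1})\nu_2^2I-\delta^2I-G_2>0.
\end{cases}
\end{equation}
Then (\ref{filter}) is a mixed $H_-/H_\infty$ FDF.
\end{theorem}

\textbf{Proof}: Put $(\kappa,\rho,u)=(1,\gamma,v)$ for $i=1$ and $(\kappa,\rho,u)=(-1,\delta,f)$ for $i=2$. Set the other input to zero and drop the index $i$. In both cases $\LL V=a+2b'u+u'Gu$, $r=r_0+Du$, and
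\begin{equation}\label{sign}
R=\kappa\rho^2I-(\kappa+\varepsilon^{-1})\nu^2I-G,\qquad
\Delta:=(\kappa+\varepsilon^{-1})(\|Du\|^2-\nu^2\|u\|^2)\le0.
\end{equation}
The sign of $\Delta$ follows from (\ref{nu}), because $R_2>0$ forces $\varepsilon_2>1$.

Let $\alpha=(b,\kappa r_0)$, $\beta=(u,Du)$ and $S=\mathrm{diag}(R,\varepsilon^{-1}I)>0$. Expanding $\|r\|^2$, and then using Young's inequality $2\alpha'\beta-\beta'S\beta\le\alpha'S^{-1}\alpha$ and the $i$th HJI, we get
\begin{equation}\label{key}
\begin{aligned}
\LL V+\kappa(\|r\|^2-\rho^2\|u\|^2)
&=a+\kappa\|r_0\|^2+2\alpha'\beta-\beta'S\beta+\Delta\\
&\le a+(\kappa+\varepsilon)\|r_0\|^2+b'R^{-1}b\ \le\ 0.
\end{aligned}
\end{equation}
Also $a\le-c_3\|\eta\|^2\le-(c_3/c_2)V$ by (\ref{hji1}). Hence (\ref{diff}) holds in each of the following cases:
\begin{equation}\label{table}
\begin{array}{c|cccc}
&\text{inputs}&\lambda&q&p\\ \hline
\text{(i)}&v\equiv0,\ f\equiv0&c_3/c_2&0&0\\
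\text{(ii)}&f\equiv0&0&\|r\|^2&\gamma^2\|v\|^2\\
\text{(iii)}&v\equiv0&0&\delta^2\|f\|^2&\|r\|^2
\end{array}
\end{equation}
Apply (\ref{int}) with $\tau=T$. By (\ref{bounds}), the first row gives (i) with $C_0=c_2/c_1$. Since $V(0)=0$, the other two rows give (ii) and (iii) as $T\to\infty$. $\square$

\begin{remark}\label{compare}
With $\nu_1=\|D_1\|$ and $\nu_2=\|D_2\|$, conditions (\ref{bounds})--(\ref{hji2}) are exactly conditions (12)--(14) of \cite{source}. If $n_f=1$, then $D_2$ is a column and $\|D_2\|=\underline\sigma(D_2)$, so (\ref{nu}) is automatic. Properties (i) and (ii) do not use (\ref{hji2}) or $\nu_2$, so they hold under the printed hypotheses for every $n_f$. For (iii), the inequality displayed after (19) in \cite{source} relies on $\|D_2f\|\ge\|D_2\|\,\|f\|$, which generally fails when $n_f\ge2$. Section 5 shows that the conclusion can then fail too.
\end{remark}

The same computation allows two Lyapunov functions and noise that depends on the fault. The next result is \cite[Theorem 2]{source} for everywhere $C^2$ functions, with the same correction for vector faults.

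\begin{corollary}
Add a term $h_2(x)f\,dw$ to the state equation in (\ref{plant}), and put $\tilde h_2=[h_2(x)'\ \ 0]'$. Assume (\ref{nu}). Let $V_1\in C^2(\R^{2n_x})$ satisfy (\ref{bounds}) and (\ref{hji1}). Let $V_2\in C^2(\R^{2n_x})$ be nonnegative with $V_2(0)=0$, and let $V=V_2$ satisfy (\ref{hji2}) with $b_2'R_2^{-1}b_2$ in place of $2b_2'R_2^{-1}b_2$, where now
$$
b_2=\tfrac12\tilde h'V_\eta+\tfrac12\tilde h_2'V_{\eta\eta}\tilde f_2,\qquad
G_2=\tfrac12\tilde h_2'V_{\eta\eta}\tilde h_2.
$$
Then (\ref{filter}) is a mixed $H_-/H_\infty$ FDF.
\end{corollary}

\textbf{Proof}: The origin minimizes $V_2$, so $G_2(0)\ge0$, and $R_2(0)>0$ again forces $\varepsilon_2>1$. Thus (\ref{sign}) and (\ref{key}) hold with $V=V_i$. Use $V_1$ in the first two rows of (\ref{table}) and $V_2$ in the third. $\square$

\section{Lyapunov Functions with a Singularity at the Origin}

In \cite{source}, the class $C^2$ permits an exception at the origin. Dynkin's formula is not valid throughout that class. For instance, if $\eta=(w,0)$ and $V=\|\eta\|$, then $\LL V=0$ along the path at almost all times, while $EV(\eta(t))>0$ for $t>0$. The bounds (\ref{bounds}) exclude this behavior. This section is needed only for such nonsmooth functions.

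\begin{theorem}\label{singular}
Theorem \ref{main} remains true if $V$, still subject to (\ref{bounds}), is only assumed to be $C^2$ on $\R^{2n_x}\setminus\{0\}$ and to satisfy (\ref{hji1}) and (\ref{hji2}) there.
\end{theorem}

\textbf{Proof}: Fix a row of (\ref{table}). We already know (\ref{diff}) for $\eta\ne0$, and it suffices to prove (\ref{int}) for $\tau=T$.

Firstly, we check that $q\le p$ at $\eta=0$. This is trivial in row (i). Since $r_0(0)=0$, in the other rows it reads $\kappa\|D(0)u\|^2\le\kappa\rho^2\|u\|^2$. For $z\ne0$, the function $V(x,0)-z'x$ is negative at $x=z/(2c_2)$, so by (\ref{bounds}) it has a minimizer $x_z$ with $0<\|x_z\|\le\|z\|/c_1$. At $(x_z,0)$ we have $V_{xx}\ge0$, and hence $G\ge0$. At this point, (\ref{sign}) and $R>0$ give
$$
\kappa\|Du\|^2\le(\kappa+\varepsilon^{-1})\nu^2\|u\|^2\le\kappa\rho^2\|u\|^2.
$$
Since $D(x,0)$ is continuous in $x$, the claim follows as $z\to0$.

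Next, we smooth $V$. Take a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $k\ge1$, set
$$
\theta_k(s)=\theta(k^2s),\quad Q=(c_2+1)\|\eta\|^2,\quad U=Q-V,\quad V_k=\int_U^Q\theta_k(s)\,ds.
$$
As $\|\eta\|^2\le U\le Q$, we have $0\le V_k\le V$, with $V_k=0$ near the origin and $V_k=V$ for $\|\eta\|\ge1/k$. In particular $V_k\in C^2(\R^{2n_x})$. For $\eta\ne0$, writing $\dot\theta_k$ for the derivative of $\theta_k$,
$$
\LL V_k=\theta_k(U)\LL V+[\theta_k(Q)-\theta_k(U)]\LL Q
+\tfrac12\dot\theta_k(Q)(Q_\eta'\xi)^2-\tfrac12\dot\theta_k(U)(U_\eta'\xi)^2.
$$
The first term is at most $p$, and the last is nonpositive. For $\|\eta\|\le1/k$, the middle two are bounded by a constant times $\zeta:=1+\|\mu\|+\|\xi\|^2$, because $\dot\theta_k=O(k^2)$ and $\|Q_\eta\|=O(1/k)$; also $\lambda V_k\le\lambda c_2$ there. Let $\chi_k$ be the indicator of $\{0<\|\eta\|\le1/k\}$. Then, with $C$ independent of $k$,
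$$
\LL V_k+\lambda V_k+(1-\chi_k)q\le p+C\chi_k\zeta
$$
holds everywhere: for $\|\eta\|>1/k$ it is (\ref{diff}), and for $\eta=0$ it is $q\le p$.

Finally, apply Lemma \ref{lem} to this inequality at $\tau_j=T\wedge\inf\{t:\int_0^t\zeta\,ds\ge j\}$. As $k\to\infty$, $\chi_k\to0$ and $V_k\to V$ pointwise. Dominated convergence removes the term $C\chi_k\zeta$, and Fatou's lemma gives (\ref{int}) for $V$ at $\tau_j$. Almost surely $\tau_j=T$ for large $j$, so Fatou's lemma gives (\ref{int}) at $T$. $\square$

\begin{remark}
Smoothing a Lyapunov function before applying It\^o's formula is a familiar device; see, e.g., \cite[Section 8]{herzog}. The choice of $V_k$ above requires no bounds on the derivatives of $V$ near the origin.
\end{remark}

\section{Example}

We now show that the restriction $\nu_2\le\underline\sigma(D_2)$ in (\ref{nu}) cannot be relaxed.

\begin{example}
For a constant matrix $K$, consider the scalar-state plant and the filter
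$$
dx=-x\,dt+x\,dw,\quad y=Kf,\qquad d\hat x=-\hat x\,dt,\quad r=y.
$$
Take $V=\|\eta\|^2$ and $c_1=c_2=c_3=1$. Then $a=-x^2-2\hat x^2$ and $D_2=K$, while $r_0$, $D_1$, $b_1$, $b_2$ and $G_1$ vanish. So (\ref{hji1}) holds with $\nu_1=0$ for all $\gamma,\varepsilon_1>0$, and (\ref{hji2}) reduces to
$$
(1-\varepsilon_2^{-1})\nu_2^2>\delta^2.
$$
For a constant $\nu_2\ge0$, a suitable $\varepsilon_2$ exists exactly when $\delta<\nu_2$. On the other hand $r=Kf$, so property (iii) holds exactly when $\delta\le\underline\sigma(K)$. Consequently, any rule that assigns to some matrix $K$ a value $\nu_2>\underline\sigma(K)$ makes the criterion false. When $n_f\ge2$, every matrix norm does this, since a nonzero $K$ can have a kernel.

For a numerical instance, let
$$
K=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad \gamma=\delta=\varepsilon_1=1,\qquad \varepsilon_2=2.
$$
With $\nu_2=\|K\|=2$ we have $R_2=I$, and all hypotheses of \cite[Theorem 1]{source} hold. Yet the fault $f(t)=[0\ \ e^{-t}]'$ gives $y\equiv0$, and therefore $r\equiv0$ for every filter of the form (\ref{filter}). This plant has no mixed $H_-/H_\infty$ FDF.
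\end{example}

\section{Conclusion}

The three requirements on a mixed $H_-/H_\infty$ FDF have been derived from the HJIs by the signed estimate (\ref{key}) and Lemma \ref{lem}. Theorems \ref{main} and \ref{singular} give the main theorem of \cite{source} for its whole class of Lyapunov functions: unchanged for scalar faults, and with the minimum gain in place of the norm for vector faults. The example shows that this change is unavoidable. The linear matrix inequality design for quasi-linear systems in \cite{source} is a separate result and has not been considered here.

\end{document}
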